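# Testing independence in the presence of missing data: detection limits for local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the probability $q$ of observing an entry can be if dependence among $d$ variables is to be detected from $n$ observations. Entries are missing independently and completely at random, the alternative has a dependency graph of bounded degree, and neither the marginals nor the labelling of the variables is known. The pairwise Kendall test of Cuparić, Milošević and Radojević is inconsistent when $q\ll n^{-1/2}$. We show that the limit for all tests is $n^{-3/5}$: for $q\ge 1/n$ and in every dimension, the best guaranteed power exceeds the level by $O((n^3q^5)^{1/4})$. For duplicated variables and $d=n^{\gamma+o(1)}$, with $5\gamma$ not an integer, we find the exact optimal power at this threshold. It is a step function of $\gamma$ with a jump at every positive multiple of $1/5$. For the Cauchy neighbor dependence model simulated by those authors, and $d\ge n$, the threshold is $n^{-4/7}$.

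**Keywords:** high-dimensional data, missing values, independence testing, incomplete rankings, minimax lower bound

## 1 Introduction

In a wide and sparsely filled data table, each variable may be recorded many times even though a given pair of variables is hardly ever recorded together. Pairwise correlations cannot then be estimated. It does not follow that independence cannot be tested, and this paper determines when it can be tested against local dependence.

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. copies of a vector $\mathbf X=(X_1,\dots,X_d)$ with law $P$ and absolutely continuous marginal distribution functions $F_k$. The entry $X_{ik}$ is observed when $R_{ik}=1$. The indicators $R_{ik}$ are i.i.d. Bernoulli$(q)$ and independent of the data. We test
$$H_0:\ X_1,\dots,X_d\ \text{are independent}$$
at a fixed level $\alpha\in(0,1/2)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$, $U_{ik}=F_k(X_{ik})$, and
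$$m=nq,\qquad \lambda=nq^2 .$$
Thus $m$ and $\lambda$ are the expected numbers of observations of one variable and of one pair. We assume $m\ge1$ throughout.

A graph on $\{1,\dots,d\}$ is a *dependency graph* for $P$ if any two disjoint sets of variables with no edge between them are independent. Let $\mathcal P_\Delta$ be the class of laws with a dependency graph of maximal degree at most $\Delta$. Dependence along the edges may be arbitrarily strong.

Let $[P]$ consist of the laws obtained from $P$ by relabelling the variables and replacing the marginals by any absolutely continuous ones. The best power that can be guaranteed against this dependence structure is
$$\beta(P)=\sup_{\phi}\ \inf_{P'\in[P]}E_{P'}\phi ,$$
where $\phi$ ranges over all tests of level $\alpha$ under $H_0$. A rank test that treats the columns symmetrically has constant power on $[P]$, so $\beta(P)$ bounds its power at $P$ itself.

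For complete data, sums of squared Kendall coefficients were studied in [12, 13], and minimax lower bounds are given in [4, 5]. Gaussian covariance testing with missing entries is treated in [3]. Cuparić, Milošević and Radojević [6] adapted the Kendall statistic to incomplete data and proved its asymptotic normality under $H_0$ for completeness probabilities bounded away from zero. They studied its power by simulation.

The closest lower bounds concern the broken sample problem, in which dependent pairs are hidden by an unknown matching [2, 11]. Those bounds are expressed through the $\chi^2$-information and maximal correlation of one pair. Planted matchings in graphs are studied in [17], and shuffled independent variables in [9]. These results do not cover chains or general dependency graphs, and they do not evaluate the information in two incomplete rankings.

We prove that $\beta(P)\to\alpha$ uniformly over $d$ and $\mathcal P_\Delta$ when $q\ll n^{-3/5}$, and we compute the exact optimal power in an example that attains this exponent. We also show that the test of [6] can be improved by a power of $n$ on one of the alternatives simulated there.

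Section 2 describes two kinds of statistics and states the general results. Section 3 treats the neighbor dependence model, and Section 4 concludes. The Appendix contains the proofs.

## 2 Test statistics

### 2.1 Pairwise approach

Put $f_k(i,j)=\operatorname{sgn}(X_{ik}-X_{jk})R_{ik}R_{jk}$. The statistic of [6] is $\widehat T_{nd}=2\sum_{k<l}T_{kl}$, where $T_{kl}$ is the average of
$$f_k(i_1,i_2)f_l(i_1,i_2)f_k(i_3,i_4)f_l(i_3,i_4)$$
over distinct $i_1,\dots,i_4$. The *Kendall test* rejects when $\widehat T_{nd}$ exceeds $z_\alpha$ times its null standard deviation. Let $\tau_{kl}$ be the population Kendall coefficients and put $\bar\tau^2=d^{-1}\sum_{k<l}\tau_{kl}^2$.

**Proposition 2.1.** *Let $P\in\mathcal P_\Delta$ with $\Delta$ fixed, and let $n\to\infty$.*

*(i) If $\lambda\bar\tau^2\to\infty$, the power of the Kendall test tends to one.*

*(ii) If $\lambda\to0$, its power stays bounded away from one.*

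*(iii) If $\lambda\to0$ and $P$ consists of independent pairs with a fixed square-integrable copula density, then $\beta(P)\to\alpha$.*

So $n^{-1/2}$ is the threshold of the Kendall test. It is optimal for pairs as in (iii) with a nonzero Kendall coefficient.

### 2.2 Column-rank approach

A single row shared by two columns contributes nothing to $T_{kl}$. Its two entries can, however, be ranked within their own columns, as in the rank correlations of Alvo and Cabilio [1].

Let $N_k=\sum_iR_{ik}$, and let $r_{ik}$ be the rank of an observed $X_{ik}$ in its column. Put $V_{ik}=(r_{ik}-\xi_{ik})/N_k$, where the $\xi_{ik}$ are auxiliary independent uniform variables on $[0,1]$. For a symmetric set $A\subset[0,1]^2$ of area $|A|$, let $a(v)=\int 1_A(v,w)\,dw$, and define
$$\chi_A(v,w)=1_A(v,w)-a(v)-a(w)+|A|,\qquad H_A=\sum_{k<l}\sum_{i=1}^nR_{ik}R_{il}\,\chi_A(V_{ik},V_{il}).$$

**Lemma 2.2.** *The test that rejects when $H_A>d\sqrt{\lambda|A|/\alpha}$ has level $\alpha$ for all $n$, $d$ and $q$.*

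A rank among $m$ values locates a quantile to within about $m^{-1/2}$. For duplicated variables, this suggests taking for $A$ a diagonal strip of that width. The mean of $H_A$ is then of order $d\lambda$, which exceeds the critical value once $\lambda\sqrt m=(n^3q^5)^{1/2}$ is large.

### 2.3 Asymptotic properties

The first theorem shows that no test, no local dependence structure and no number of variables can improve on this calculation.

**Theorem 2.3.** *For every $\Delta\ge1$ there is a constant $C_\Delta$ such that, for all $n$, $d$, $q\ge1/n$ and $P\in\mathcal P_\Delta$,*
$$\beta(P)\le\alpha+C_\Delta\,(n^3q^5)^{1/4}.$$

A test may delete further entries at random, so $\beta(P)$ is nondecreasing in $q$. For the same reason the bound holds for column-wise completeness probabilities $q_k\le q$.

For even $d$, let $P_{\rm dup}$ be the law under which $X_1,X_3,\dots,X_{d-1}$ are independent and $X_{2k}=X_{2k-1}$.

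**Theorem 2.4.** *Let $n\to\infty$ and $\log d/\log n\to\gamma\in(0,\infty)$, where $5\gamma$ is not an integer. If $n^3q^5\to8t^2$ with $t\in(0,\infty)$, then*
$$\beta(P_{\rm dup})\to\Phi(\sigma-z_\alpha),\qquad \sigma^2=\frac{\sqrt\pi}{2}\sum_{j=1}^{\lfloor5\gamma\rfloor}\frac{t^j}{\Gamma\big(\frac{j+1}2\big)} .$$
*If instead $n^3q^5\to\infty$ and $\gamma>1/5$, then $\beta(P_{\rm dup})\to1$.*

The $j$-th term comes from duplicated pairs that share exactly $j$ rows. Such pairs appear when $d\lambda^j\to\infty$, that is, when $d\gg n^{j/5}$, and their contribution does not grow further with $d$. Table 1 evaluates the formula. As $\gamma\to\infty$, $\sigma^2$ increases to $\frac{\sqrt\pi}{2}te^{t^2}(1+\operatorname{erf}t)$.

Table 1: Limiting optimal power (%) for $n^3q^5\to8$ and $\alpha=0.05$

| $5\gamma$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $\to\infty$ |
|---|---|---|---|---|---|---|
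| power | 5.0 | 24.1 | 39.3 | 50.8 | 58.3 | 67.8 |

The law $P_{\rm dup}$ has no joint density, but this is immaterial. Adding independent Gaussian noise whose variance vanishes fast enough supplies one, and changes the law of the ranks by $o(1)$.

## 3 The neighbor dependence model

The simulations in [6] include the law $P_{\rm ND}\in\mathcal P_2$ given by
$$X_k=0.6\,Z_k+0.8\,Z_{k+1},\qquad Z_1,\dots,Z_{d+1}\ \text{i.i.d. standard Cauchy}.$$
Neighbors have a fixed positive Kendall coefficient, so the Kendall test has threshold $n^{-1/2}$ here. The optimal threshold is smaller.

**Theorem 3.1.** *(i) For all $n$, $d$ and $q\ge1/n$, we have $\beta(P_{\rm ND})\le\alpha+C(n^4q^7)^{1/6}$ with an absolute constant $C$.*

*(ii) If $d\ge n$ and $n^4q^7\to\infty$, then $\beta(P_{\rm ND})\to1$. This is attained by the test of Lemma 2.2 for a suitable set $A$.*

The gain comes from rows in which $Z_{k+1}$ is of order $m^{1/3}$. In such a row, two neighbors determine each other as precisely as ranks can record. The set $A$ uses the copula of the model, but not the marginals or the order of the columns.

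In Table 4 of [6], with $n=10$ and $q=0.9$, the power against $P_{\rm ND}$ stays near 26% for $d=32,64,128$. The next result shows that no test can make it tend to one with $d$.

**Proposition 3.2.** *For fixed $n$, $\Delta$ and $q<1$, we have $\limsup_{d\to\infty}\sup_{P\in\mathcal P_\Delta}\beta(P)<1$.*

## 4 Conclusion

Against dependence of bounded degree, with unknown marginals and labels, the completeness probability can be lowered from the Kendall threshold $n^{-1/2}$ to $n^{-3/5}$ and no further. Smooth pairs, the neighbor dependence model and duplicated variables have the exponents $1/2$, $4/7$ and $3/5$, in the ranges of $d$ stated above. The tests attaining the last two exponents are tailored to the copula. We have not determined the cost of adapting to an unknown copula, or the limits when $\Delta$ grows with $n$.

## Appendix: Proofs

Constants $c,C$ may change from line to line. Let $Y_k$ be the list of the rows observed in column $k$, sorted by their values. Each $Y_k$ has the same law $\nu$ on a finite set. Given the mask $R$, it is a uniform ordering of the observed rows.

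Let $Q$ be the law of $Y=(Y_1,\dots,Y_d)$ under $P$, and let $\bar Q$ be its law after a uniformly random permutation of the columns. Under $H_0$ the law of $Y$ is $P_0=\nu^{\otimes d}$. The expectation $E_0$ and all norms refer to $P_0$.

### A.1 Reduction to shuffled rankings

The first lemma uses Ramsey's theorem in the manner of [14].

**Lemma A.1.** *$\beta(P)$ equals the power of the most powerful level-$\alpha$ test of $P_0$ against $\bar Q$. In particular, $\beta(P)\le\alpha+\mathrm{TV}(P_0,\bar Q)$.*

*Proof.* The likelihood ratio test is a symmetric function of $Y$. It therefore has level $\alpha$ under $H_0$ and constant power on $[P]$, which gives one inequality.

Conversely, fix a level-$\alpha$ test $\phi$ and $\varepsilon>0$. Let $y$ be a value of $Y$, and let $S\subset\mathbb N$ have one element for each observed cell of $y$. Assign the elements of $S$ to these cells in increasing order, column by column, and by rank within a column. Add independent uniform $[0,\frac12]$ noise to them, and let $\bar\phi(y,S)$ be the resulting mean of $\phi$. Applying Ramsey's theorem once for each $y$ gives an infinite set $\mathcal H\subset\mathbb N$ and numbers $\psi(y)\in[0,1]$ with $|\bar\phi(y,S)-\psi(y)|\le\varepsilon$ whenever $S\subset\mathcal H$.

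Take an integer $B\ge2dn^2/\varepsilon$ and elements $h_{1,1}<\dots<h_{1,B}<h_{2,1}<\dots<h_{d,B}$ of $\mathcal H$. With independent uniform $[0,\frac12]$ variables $\omega_{k,r}$, put
$$g_k(u)=h_{k,\lceil Bu\rceil}+\omega_{k,\lceil Bu\rceil}+u/(2B).$$
These maps are strictly increasing and produce absolutely continuous marginals.

Except with probability $dn^2/B$, the indices $\lceil BU_{ik}\rceil$ are distinct within each column. On that event, after averaging over $\omega$, dropping the shifts $u/(2B)$ costs at most $nd/B$ in total variation. Hence, for every copula, the mean of $\phi$ on the data $g_k(U_{ik})$, averaged over $\omega$, is within $2\varepsilon$ of $E\psi(Y)$. It follows that $E_0\psi\le\alpha+2\varepsilon$ and $E_{\bar Q}\psi\ge\inf_{P'\in[P]}E_{P'}\phi-2\varepsilon$. Let $\varepsilon\to0$. ∎

For a set $S$ of columns, let $L^S$ be the density of $(Y_k)_{k\in S}$ under $Q$ with respect to $\nu^{\otimes S}$, and put
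$$L_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}L^{S'} .$$
Then $dQ/dP_0=\sum_SL_S$, and $L_S$ integrates to zero in each of its variables. Moreover $L_S=\prod_KL_K$, where $K$ runs over the connected components of $S$ in the dependency graph, and $L_K=0$ if $|K|=1$.

The next lemma measures each component in a norm that depends on its size. This choice makes the bound free of $d$.

**Lemma A.2.** *We have $\mathrm{TV}(P_0,\bar Q)\le2\eta$, where*
$$\eta=\frac1d\sum_{K\text{ connected},\ |K|\ge2}(2e)^{|K|}\,\|L_K\|_{|K|/(|K|-1)} .$$

*Proof.* Let $\bar L_S$ be the average of $L_S$ over all relabellings, so that $d\bar Q/dP_0=\sum_S\bar L_S$. Fix a nonempty $S$ without isolated vertices, and put $s=|S|$ and $g=\lfloor d/s\rfloor\ge d/(2s)$.

A uniform injection of $S$ into $\{1,\dots,d\}$ can be drawn in two steps. First choose disjoint sets $I_k$, $k\in S$, of size $g$ uniformly, and then choose one element of each. Given the $I_k$, the average of $L_S$ is $\prod_KA_K$, where $A_K$ is the average of $L_K$ over $\prod_{k\in K}I_k$. The variables $A_K$ are independent under $P_0$.

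The inequality of von Bahr and Esseen [16] states that $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centered $\xi_i$ and $1\le p\le2$. Applying it conditionally in each variable gives
$$E_0|A_K|^p\le(2g^{1-p})^{|K|}E_0|L_K|^p .$$
For $p=|K|/(|K|-1)$ this yields $\|A_K\|_1\le\|A_K\|_p\le2^{|K|}(s/d)\|L_K\|_p$.

If $S$ has $r$ components, we use $s^r\le r!\,e^s$ to obtain
$$\|\bar L_S\|_1\le r!\prod_Kd^{-1}(2e)^{|K|}\|L_K\|_{|K|/(|K|-1)} .$$
Summing over $S$ gives $2\,\mathrm{TV}\le\sum_{r\ge1}\eta^r$. This proves the claim for $\eta\le1/2$, and otherwise it is trivial. ∎

### A.2 The information in incomplete rankings

Consider a column with $N=b+j$ entries. Suppose that $b$ of them are independent and uniform, and that $j$ have prescribed distinct values $v$. Let $p(y\mid v)$ be the probability of the ranking $y$, and put
$$M(y)=N!\,\sup_vp(y\mid v),\qquad \Sigma(b,j)=\sum_y\sup_vp(y\mid v)\ge1 .$$
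Thus $\Sigma(b,j)$, a Shtarkov sum [15], is the mean of $M$ at a uniform ranking. Let $a_0,\dots,a_j$ be the numbers of uniform entries that $y$ places in the gaps formed by the prescribed ones.

**Lemma A.3.** *We have*
$$M(y)\le e\sqrt{j+1}\,\frac{N!}{b!}\sum_{r_0=0}^j\ \prod_{r\ne r_0}(a_r+1)^{-1/2},\tag{1}$$
$$\Sigma(b,j)\le j!\,(C\sqrt m)^je^{b/m},\qquad \Sigma(b,j+1)\le(b+j+1)\,\Sigma(b,j).\tag{2}$$

*Proof.* The probability $p(y\mid v)$ is either zero or $\prod_rs_r^{a_r}/a_r!$, where the $s_r$ are the spacings of $v$. Maximizing gives
$$M=\frac{N!}{b!}\,\frac{\prod_rw(a_r)}{w(b)},\qquad w(a)=\frac{a^ae^{-a}}{a!}.$$
By Stirling's bounds, $e^{-1}\le w(a)\sqrt{a+1}\le1$. The largest gap satisfies $a_r+1\ge(b+1)/(j+1)$, and (1) follows.

At a uniform ranking, $(a_r)$ is uniform on the $\binom Nj$ compositions of $b$. So, for $j\ge1$,
$$\Sigma(b,j)\le e(j+1)^{3/2}j!\,e^{b/m}\Big(\sum_{x\ge0}(x+1)^{-1/2}e^{-x/m}\Big)^j .$$
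The last sum is at most $C\sqrt m$, and $\Sigma(b,0)=1$. For the second bound in (2), delete one prescribed entry. This cannot decrease the probability of a ranking, and the entry had $b+j+1$ possible positions. ∎

We next show that sets of three or more columns contribute little. We use the fact that a vertex lies in at most $\Delta^{2r}$ connected sets of size $r$, which follows by walking around a spanning tree.

**Lemma A.4.** *Let $P\in\mathcal P_\Delta$ and $\zeta=\lambda m^{1/4}\le c_\Delta$. If $K$ is connected and $s=|K|\ge3$, then*
$$\|L_K\|_{s/(s-1)}\le(C_\Delta\sqrt\zeta)^{s-1}.$$

*Proof.* Put $p=s/(s-1)$ and fix the mask. A *cluster* is a pair $(i,D)$, where $D$ is a connected component of $\{k\in K:R_{ik}=1\}$ with $|D|\ge2$. If a column of $K$ belongs to no cluster, its ranking is independent of the others and $L_K=0$. We may therefore assume that the cluster sizes add up to at least $s$.

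Call an observed cell $(i,k)$ *bound* if it lies in a cluster $(i,D)$ and $k\ne\min D$. Call it *free* otherwise. Suppose that column $k$ has $j_k$ bound and $b_k$ free cells.

Given the observed values in the earlier columns of $K$, the entries of column $k$ are independent, and the free ones are uniform. The chain rule gives $L^K\le\prod_kM_k(Y_k)$, where $M_k$ is the function $M$ with the bound cells prescribed. The first factor equals one. By Hölder's inequality for the other $s-1\ge 2$ factors,
$$E_0[(L^K)^p\mid R]=E_Q[(L^K)^{1/(s-1)}\mid R]\le\prod_k\Sigma(b_k,j_k)^{1/(s-1)}\le\prod_k\Sigma(b_k,j_k)^{1/2}.$$
Given $R$, the function $L_K$ is a signed sum of $2^s$ conditional expectations of $L^K$. Let $j_k'$ be the number of clusters with $\max D=k$. Since $\sum_k(j_k-j_k')=\sum_{(i,D)}(|D|-2)$, (2) gives
$$E_0[|L_K|^p\mid R]\le2^{sp}\prod_{k\in K}j_k'!\,e^{N_k/m}\prod_{(i,D)}Cm^{1/4}n^{(|D|-2)/2}.\tag{3}$$

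We average (3) by summing over the possible families of clusters. The clusters in a family occupy disjoint cells. The expectation of $\prod_ke^{N_k/m}$ on the event that all these cells are observed is at most $e^{2s}\prod_{(i,D)}(eq)^{|D|}$. For $z\ge1$ we may also insert the factor $z^{-s}\prod_{(i,D)}z^{|D|}\ge1$. Finally, $j_k'!$ counts the orderings of the clusters ending in column $k$. Hence
$$E_0|L_K|^p\le2^{sp}\Big(\frac{e^2}z\sum_{j\ge0}x^j\Big)^s,$$
where
$$x=n\sum_{r\ge2}\Delta^{2r}Cm^{1/4}n^{(r-2)/2}(eqz)^r\le C\sum_{r\ge2}(e\Delta^2z\sqrt\zeta)^r .$$
Choose $z=c'_\Delta/\sqrt\zeta$ so that $x\le1/2$. This choice satisfies $z\ge1$ when $\zeta$ is small. Since $s/p=s-1$, the lemma follows. ∎

**Lemma A.5.** *Let $\mathcal E\subset[0,1]$ have measure $\varepsilon$. Suppose that, for $u\notin\mathcal E$, the conditional law of $U_{1l}$ given $U_{1k}=u$ has a density bounded by $G(u)$. Put $\bar G=\int_{\mathcal E^c}G$, and let $\kappa\ge\bar G+\sqrt{m\varepsilon}$. If $\lambda\kappa\le c$, then $\|L_{\{k,l\}}\|_2^2\le C\lambda\kappa$.*

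*Proof.* Note that $\kappa\ge1$. Let $J$ be the number of rows observed in both columns. If $J=0$, then $L_{\{k,l\}}=0$. Fix a mask with $J=j\ge1$ and with $b$ further observed entries in column $l$. We claim that
$$E_0[(L^{\{k,l\}})^2\mid R]\le j!\,(C\kappa)^je^{b\min(j/m,1)}.\tag{4}$$

Let $u$ be the vector of observed values in column $k$, and put $L^*(u,y)=(b+j)!\,Q(Y_l=y\mid u)$. By Jensen's inequality, the left side of (4) is at most the mean of $L^*$ under the alternative. We always have $L^*\le(b+j)!/b!\le j!\,2^{b+j}$. This proves (4) when $j>m$ or $b<j$.

Now let $j\le m$ and $j\le b$. Let $I$ be the set of shared rows with $u_r\in\mathcal E$, and put $i=|I|$. Then
$$L^*\le M_I(Y_l)\prod_{r\text{ shared},\ r\notin I}G(u_r),$$
where $M_I$ is the function $M$ with the entries in $I$ prescribed. Apply (1) to $M_I$. The factorial ratio is at most $(2b)^i$, and the bound only increases if the $a_r$ count just the $b$ unshared entries.

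Given the shared rows, these counts are multinomial with the spacings $s_r$ of $(U_{rl})_{r\in I}$ as probabilities. The multinomial theorem gives
$$E\prod_{r\ne r_0}(a_r+1)^{-1}\le\frac{b!}{(b+i)!}\prod_{r\ne r_0}s_r^{-1}.$$
Therefore $E\prod_{r\ne r_0}(a_r+1)^{-1/2}\le b^{-i/2}\prod_{r\ne r_0}s_r^{-1/2}$.

The measure $\mu=P(U_{1l}\in\cdot\,,\,U_{1k}\in\mathcal E)$ has mass $\varepsilon$ and density at most one. Order the $i$ points and integrate them one at a time, moving outwards from the gap $r_0$. Each integration contributes at most $2\sqrt\varepsilon$, so
$$\int\prod_{r\ne r_0}s_r^{-1/2}\,d\mu^{\otimes i}\le i!\,(2\sqrt\varepsilon)^i .$$
The mean of $L^*$ is thus at most
$$\sum_{i=0}^j\binom ji\bar G^{\,j-i}\,e(i+1)^{3/2}\,i!\,(4\sqrt{b\varepsilon})^i\le j!\,C^j(\bar G+\sqrt{b\varepsilon})^j .$$
Since $\sqrt b\le\sqrt m\,e^{b/m}$, this proves (4).

Given $J=j$, the count $b$ is stochastically smaller than $\mathrm{Bin}(n,q)$, so the exponential in (4) has mean at most $e^{2j}$. Also $P(J=j)\le\lambda^j/j!$. Hence $\|L_{\{k,l\}}\|_2^2\le\sum_{j\ge1}(C\lambda\kappa)^j$. ∎

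**Proof of Theorems 2.3 and 3.1(i).** Suppose that Lemma A.5 applies to every edge with the same $\kappa\ge m^{1/4}$, so that $\zeta\le\lambda\kappa$. If $\lambda\kappa$ is small in terms of $\Delta$, Lemmas A.4 and A.5 give
$$\eta\le C\Delta\sqrt{\lambda\kappa}+\sum_{s\ge3}(2e\Delta^2)^s(C_\Delta\sqrt\zeta)^{s-1}\le C_\Delta\sqrt{\lambda\kappa}.$$
By Lemmas A.1 and A.2, $\beta(P)\le\alpha+C_\Delta\sqrt{\lambda\kappa}$. This is trivial if $\lambda\kappa$ is not small. The choice $\mathcal E=[0,1]$, $\kappa=\sqrt m$ is always allowed, and proves Theorem 2.3.

For $P_{\rm ND}$, let $F$ and $f$ be the marginal distribution function and density, which are Cauchy with scale $1.4$. Given $Z_k$ and $Z_{k+1}=z$, the density of $X_{k+1}$ at $y$ is at most
$$\frac{C}{1+(y-0.6z)^2}\le C(1+z^2)f(y).$$
Bayes' formula gives $E[1+Z_{k+1}^2\mid X_k=x]=1/(0.8\pi f(x))$. We may therefore take $G(F(x))=C/f(x)$.

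Put $\theta=m^{1/3}$ and $\mathcal E=\{F(x):|x|>\theta\}$. Then $\bar G\le C\theta$ and $\varepsilon\le1/\theta$, so $\kappa=C\theta$ is allowed. Finally, $\lambda\theta=(n^4q^7)^{1/3}$. ∎

### A.3 Proof of Theorem 2.4

The last assertion follows from the first by monotonicity in $q$, on letting $t\to\infty$. So assume that $\lambda\sqrt{m/8}\to t$. Then $m\asymp n^{2/5}$ and $\lambda\asymp n^{-1/5}$. Put $j_0=\lfloor5\gamma\rfloor$. Constants may now depend on $t$ and $\gamma$.

If $j_0=0$, then with probability at least $1-d\lambda\to1$ no duplicated pair shares a row, and $\mathrm{TV}(P_0,Q)\to0$. We therefore assume $j_0\ge1$.

Let $\ell=L^{\{1,2\}}$ be the density of a duplicated pair, and let $J$ be the number of rows its columns share. Call the pair *typical* if both column sizes are within $m^{3/4}$ of $m$. This fails with probability at most $4e^{-\sqrt m/3}$.

**Step 1: the second moment of one pair.** Fix a mask with $J=j\ge1$ and with $b$ and $b'$ unshared entries. The spacing vector $S$ of the shared values is uniform on the simplex. Given $S$, the gap counts $a$ and $a'$ of the two columns are independent multinomial vectors.

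We have $\ell=j!\,P(a,a')/(P(a)P(a'))$ if the two rankings agree on the shared rows, and $\ell=0$ otherwise. Hence
$$E_0[\ell^2\mid R]=j!\sum_{a,a'}P(a'\mid a)P(a\mid a')=j!\operatorname{tr}(D_bD_{b'}),$$
where $D_bf(s)=E[E[f(S)\mid a]\mid S=s]$ is the Bernstein–Durrmeyer operator. Its spectrum is known [8], and can be read off as follows. The range of $D_b$ consists of polynomials of degree at most $b$. By the Dirichlet and multinomial moment formulas, $D_b$ maps a monomial of degree $r$ in $s_1,\dots,s_j$ to $\mu_r(b)$ times itself plus terms of lower degree, where
$$\mu_r(b)=\prod_{i=0}^{r-1}\frac{b-i}{b+j+1+i}.$$
Thus
$$\operatorname{tr}(D_bD_{b'})=\sum_{r\ge0}\binom{r+j-1}{j-1}\mu_r(b)\mu_r(b').$$

We have $0\le\mu_r(b)\le e^{-r^2/(2b+2)}$, and $\mu_r(b)\to e^{-x^2}$ when $b\to\infty$ and $r/\sqrt b\to x$. Dominated convergence and the duplication formula give, uniformly over typical masks,
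$$\operatorname{tr}(D_bD_{b'})\sim m^{j/2}\int_0^\infty\frac{x^{j-1}e^{-2x^2}}{(j-1)!}\,dx=\frac{\sqrt\pi\,(m/8)^{j/2}}{\Gamma(\frac{j+1}2)} .$$
Let $\mathcal T$ be the event that the pair is typical and $1\le J\le j_0$. Since $P(J=j)\sim\lambda^j/j!$, we obtain
$$E_0[\ell^2;\mathcal T]\to2\sigma^2.\tag{5}$$

**Step 2: truncation.** We have $\ell\le M(Y_2)$, with the shared entries prescribed. By (1), on a typical mask with $J=j\le j_0$,
$$E_0[\ell^{5/2}\mid R]\le E[M^{3/2}\mid R]\le Cm^{3j/2}\,m^{-j}\Big(\sum_{0\le x\le2m}(x+1)^{-3/4}\Big)^j\le Cm^{3j/4}.$$
Therefore $E_0[\ell^{5/2};\mathcal T]\le Cm^{j_0/4}$. Put $\omega=dm^{-j_0/2}\to\infty$ and $B=d\omega^{-1/4}$. Then
$$E_0[\ell^2;\mathcal T,\ell>B]\le C\omega^{-3/8},\qquad d\,E_0[\ell;\mathcal T,\ell>B]\le C\omega^{-1/8}.\tag{6}$$

Let $g=(\ell-1)1\{\mathcal T,\ \ell\le B\}$, and let $h$ be obtained from $g$ by centering in both variables. Put $\rho=\ell-1-h$, which is the same centering of $\ell-1-g$.

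We have $\ell=1$ on $\{J=0\}$, and $dP(J>j_0)\le d\lambda^{j_0+1}\to0$. Also $\int|g(y,\cdot)|\,d\nu\le4\lambda$ for every $y$, because a column with at most $2m$ entries meets another with probability at most $2\lambda$. Together with (5) and (6), this gives
$$\|\rho\|_1=o(1/d),\quad\|h\|_\infty=o(d),\quad\sup_y\int|h(y,\cdot)|\,d\nu\le16\lambda,\quad\|h\|_2^2\to2\sigma^2.\tag{7}$$

**Step 3: the optimal statistic.** Let $W=d^{-1}\sum_{k<l}h(Y_k,Y_l)$. We use the following theorem of de Jong [7, Proposition 3.2]. Let $\xi_1,\dots,\xi_N$ be i.i.d., and let $H$ be a symmetric kernel, centered in each variable, with $EH^2\to v>0$. Both may depend on $N$. If
$$N^{-2}EH^4,\qquad N^{-1}E[H(\xi_1,\xi_2)^2H(\xi_1,\xi_3)^2],\qquad\operatorname{tr}H^4$$
tend to zero, then $N^{-1}\sum_{a<b}H(\xi_a,\xi_b)\Rightarrow\mathcal N(0,v/2)$. In the trace, $H$ is viewed as an integral operator.

These conditions hold if $\|H\|_\infty=o(N)$ and $\delta=\sup_xE|H(x,\xi_1)|\to0$, since $\delta$ bounds the operator norm. By (7), $W\Rightarrow\mathcal N(0,\sigma^2)$ under $P_0$.

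Under $Q$, the pairs $\xi_a=(Y_{2a-1},Y_{2a})$ are i.i.d., and
$$W=\frac1d\sum_ah(\xi_a)+\frac1d\sum_{a<b}H(\xi_a,\xi_b),$$
where $H$ is a sum of four values of $h$. By (7), the first term has mean $\frac12E_0[h\ell]\to\sigma^2$ and variance at most $d^{-1}E_0[h^2(1+h+\rho)]\to0$.

For the second term, $EH^2=4\operatorname{tr}\big[(h(I+\ell))^2\big]$. We claim that $0\le\langle f,\ell f\rangle\le q\|f\|_2^2$ for centered $f$. Indeed, $\langle f,\ell f\rangle=E(E[f(Y_1)\mid U])^2$. For each set $O$ of observed rows, write the Hoeffding decomposition of $f(Y_1)$ in the values as $\sum_{T\subset O}f_{O,T}$. After averaging over $O$, the term $T=\emptyset$ vanishes. By the Cauchy–Schwarz inequality, each other term has squared norm at most $q^{|T|}E[1\{T\subset O\}\|f_{O,T}\|_2^2]$. Summing these orthogonal terms proves the claim.

It follows that $EH^2\to8\sigma^2$. De Jong's theorem with $N=d/2$ now gives $W\Rightarrow\mathcal N(\sigma^2,\sigma^2)$ under $Q$. The same holds under $\bar Q$, since $W$ is symmetric.

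**Step 4: the likelihood ratio.** We compute a second moment by counting cycles, as in [2, 11], and conclude as in [10].

The ratio $\bar L=d\bar Q/dP_0$ is the average of $\prod_{\{k,l\}}\ell(Y_k,Y_l)$ over perfect matchings. Let $\tilde L$ be the same average with $1+h$ in place of $\ell$. Then
$$\|\bar L-\tilde L\|_1\le(1+\|\rho\|_1)^{d/2}-1\to0 .$$

The union of two independent uniform matchings splits into alternating cycles, a common edge counting as a cycle of length two. In $E_0\tilde L^2$, a cycle of length $2c$ contributes the factor $1+x_c$, where
$$0\le x_c=\operatorname{tr}h^{2c}\le\|h\|_2^2\,(16\lambda)^{2c-2}.$$
Consider ordered tuples of distinct cycles of lengths $2c_1,\dots,2c_k$, with $r=\sum c_i\le d/2$. Given the first matching, there are $\prod_{i=0}^{r-1}(d-2i)\big/\prod_i2c_i$ candidates. Each occurs with probability $\prod_{i=0}^{r-1}(d-2i-1)^{-1}$. Hence
$$E_0\tilde L^2=\sum_{r=0}^{d/2}\ \prod_{i=0}^{r-1}\frac{d-2i}{d-2i-1}\ [z^r]\exp\Big(\sum_{c\ge1}\frac{x_cz^c}{2c}\Big).$$
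The product is at most $2^r$ and tends to one for fixed $r$. The exponential tends to $e^{\sigma^2z}$ uniformly on $|z|\le4$, so its coefficients are $O(4^{-r})$. Therefore $E_0\tilde L^2\to e^{\sigma^2}$.

Let $\Lambda=e^{\sigma Z-\sigma^2/2}$ with $Z$ standard normal, and let $\varphi_A(w)=\min(e^{w-\sigma^2/2},A)$. We have $E_0[\tilde L\varphi_A(W)]=E_{\bar Q}\varphi_A(W)+o(1)$. By Step 3,
$$E_0(\tilde L-\varphi_A(W))^2\to E\Lambda^2-2E[\Lambda\min(\Lambda,A)]+E\min(\Lambda,A)^2=E(\Lambda-A)_+^2 .$$
Letting $A\to\infty$ shows that $\bar L\Rightarrow\Lambda$ under $P_0$.

Put $k=e^{\sigma z_\alpha-\sigma^2/2}$. Every level-$\alpha$ test has power against $\bar Q$ at most
$$k\alpha+1-E_0\min(\bar L,k)\to k\alpha+E(\Lambda-k)_+=\Phi(\sigma-z_\alpha).$$
By Step 3, rejecting when $W$ exceeds its null $(1-\alpha)$-quantile attains this limit. Lemma A.1 completes the proof. ∎

### A.4 Proofs of the remaining statements

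**Lemma A.6.** *Let $P\in\mathcal P_\Delta$ and $h_{kl}=h(Y_k,Y_l)$, where $h$ is symmetric and centered in each variable. Then*
$$\operatorname{Var}\sum_{k<l}h_{kl}\le C_\Delta\sum_{k<l}\operatorname{Var}h_{kl}.$$
*The same holds if each $Y_k$ carries independent auxiliary variables.*

*Proof.* Split the sum into edges and non-edges. The term of an edge is independent of all but $C_\Delta$ other edge terms. For two non-edges $\{k,l\}$ and $\{k',l'\}$, suppose that $k'$ is neither equal nor adjacent to $k$ or $l$. Then $Y_{k'}$ is independent of $(Y_k,Y_l,Y_{l'})$, and the covariance vanishes. The same applies to $l'$. So in each of the two sums, a term is correlated with at most $C_\Delta$ terms. ∎

**Proof of Proposition 2.1.** We have $ET_{kl}=q^8\tau_{kl}^2$. Two summands of $T_{kl}$ that share $r$ rows have a product with mean at most $q^{16-2r}$. For $r=1$ the mean is at most $q^{14}\tau_{kl}^2$, because each summand has a pair of rows that factors out. A fraction $O(n^{-r})$ of the pairs of summands share $r$ rows. Hence
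$$\operatorname{Var}T_{kl}\le Cq^{16}(\tau_{kl}^2\lambda^{-1}+\lambda^{-2}+\lambda^{-4}).$$
By the exact formula in [6, Section 2.3], the null variance of $\widehat T_{nd}$ is of order $d^2q^{16}(\lambda^{-2}+\lambda^{-4})$ for $n\ge6$. The standardized statistic therefore has mean $\mu\asymp\bar\tau^2\min(\lambda,\lambda^2)$. By Lemma A.6, its variance is at most $C_\Delta(1+\mu)$. Since $\bar\tau^2\le\Delta/2$, Chebyshev's inequality gives (i) and Cantelli's inequality gives (ii).

For (iii), let $c_0$ be the copula density. The rankings are functions of the observed data, so
$$\|L_{\{k,l\}}\|_2^2\le(1+q^2\|c_0-1\|_2^2)^n-1\to0 .$$
Now apply Lemmas A.1 and A.2. ∎

**Proof of Lemma 2.2.** Write $H_A=\sum_{k<l}h_{kl}$. Given the mask, each $V_{ik}$ is uniform. So $h_{kl}$ is centered in each column, and distinct terms are uncorrelated under $H_0$.

Two entries of column $k$ have joint density $\frac{N_k}{N_k-1}\big(1-1\{\lceil N_kv\rceil=\lceil N_kv'\rceil\}\big)$. By the centering of $\chi_A$, two different shared rows contribute the covariance
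$$\frac{N_kN_l}{(N_k-1)(N_l-1)}\sum_{D}\Big(\int_D\chi_A\Big)^2\le\frac{|A|}{(N_k-1)(N_l-1)},$$
where $D$ runs over the cells of the $N_k\times N_l$ grid. With $J$ shared rows, this gives $E_0[h_{kl}^2\mid R]\le2J|A|$. Thus $E_0h_{kl}^2\le2\lambda|A|$ and $\operatorname{Var}H_A\le d^2\lambda|A|$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 3.1(ii).** Let $\theta=m^{1/3}$. The assumption means that $\lambda\theta\to\infty$, and it implies $\theta\to\infty$. Consider a row in which columns $k$ and $k+1$ are observed. The event
$$\theta\le Z_{k+1}\le2\theta,\qquad|Z_k|\le1,\qquad|Z_{k+2}|\le1$$
has probability at least $c/\theta$. On this event $(U_{ik},U_{i,k+1})$ lies within $C\theta^{-2}$ of the arc
$$\{(F(0.8z),F(0.6z)):\theta\le z\le2\theta\},$$
which has length at most $C/\theta$. Both coordinates also lie within $C/\theta$ of one.

Given the row and $N_k$, the variable $r_{ik}-1$ is $\mathrm{Bin}(N_k-1,U_{ik})$. Moreover $E[1/N_k\mid R_{ik}=1]\le1/m$. On the event above, the conditional mean of $|V_{ik}-U_{ik}|$ is therefore at most
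$$\sqrt{(1-U_{ik})/m}+1/m\le C\theta^{-2},$$
and likewise in column $k+1$.

Let $A$ consist of the points of $[0,1]^2$ within $C_0\theta^{-2}$ of the arc or of its mirror image, where $C_0$ is a large constant. Then $|A|\le C\theta^{-3}$. By Markov's inequality, $(V_{ik},V_{i,k+1})\in A$ with probability at least $c/\theta$. Hence, for large $n$,
$$EH_A\ge(d-1)\lambda\,(c/\theta-|A|)\ge c\,d\lambda/\theta .$$
The critical value is at most $C(\lambda\theta)^{-1/2}EH_A$. On an edge, $Eh_{kl}^2\le4EJ^2\le4(\lambda+\lambda^2)$. By Lemma A.6 and $d\ge n\ge\theta^3$,
$$\frac{\operatorname{Var}H_A}{(EH_A)^2}\le C\,\frac{d^2\lambda\theta^{-3}+d(\lambda+\lambda^2)}{d^2\lambda^2\theta^{-2}}\le C\Big(\frac1{\lambda\theta}+\frac1\theta\Big)\to0 .$$
The power thus tends to one, and it is constant on $[P_{\rm ND}]$. ∎

**Proof of Proposition 3.2.** Constants here depend on $n,q,\Delta,\alpha$. Let $\nu$ have $r+1$ atoms, and let $\mathbf N$ be the vector counting the columns equal to each atom. Since $P_0$ and $\bar Q$ are exchangeable, it suffices by Lemma A.1 to consider tests based on $\mathbf N$.

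Choose a set $I$ of at least $d/(\Delta^2+1)$ columns at mutual graph distance at least three. Let $I'\subset I$ consist of the columns whose neighbors are entirely missing. Columns of $I$ belong to $I'$ independently, each with probability at least $(1-q)^{n\Delta}$. Given $I'$ and the rankings outside $I'$, the rankings in $I'$ are i.i.d. with law $\nu$.

Let $\mathbf N'$ be the count vector of the columns outside $I'$. Apply Chebyshev's inequality to $|I'|$, to $\mathbf N$ and to $\mathbf N-\mathbf N'$. For large $B$ and $d$, with probability at least $1/2$,
$$|I'|\ge cd,\qquad|\mathbf N'-(d-|I'|)\nu|\le B\sqrt d .$$
Stirling's formula for the multinomial law of $\mathbf N-\mathbf N'$ then gives, for every count vector $x$ with $|x-d\nu|\le B\sqrt d$,
$$Q(\mathbf N=x)\ge c_B\,d^{-r/2}\ge c_B'\,P_0(\mathbf N=x).$$
For large $B$ these vectors have $P_0$-probability at least $(1+\alpha)/2$. Every level-$\alpha$ test therefore accepts under $Q$ with probability at least $c_B'(1-\alpha)/2$. ∎
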